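# A Short Analysis of Selective Sampling on Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A selective sampler classifies a stream of examples and asks for only some of their labels. Gu, Aggarwal, Liu and Han proposed such a sampler for graphs, SSLGC, and their main theorem bounds its regret and label complexity. In this paper, we give a short proof of that theorem. Under its hypotheses, one decreasing potential suffices, with no concentration inequality and no determinant. The resulting regret bound is stronger, having no term in the number of nodes or the rank. We then treat noisy labels and low-rank kernels for the variant that updates on every query. Here one exponential moment replaces the usual separate treatment of bias and variance. Our bounds hold for every regularization parameter, and they imply the published inequalities, constants included, under a normalization that the published statement omits. We show by examples that the statement is false without some normalization, and that the change of update rule is needed for the extension.

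**Keywords:** Selective sampling on graphs, Ridge regression, Regret bound, Label complexity

## 1. INTRODUCTION

In selective sampling [5] [10], a learner predicts the label of each incoming example and then decides whether to pay for the true label. It is judged both by its errors and by its queries. When the examples are the nodes of a graph, a factorization of the graph kernel turns each node into a vector, so that linear methods apply. Gu et al. [7] used this idea to design Selective Sampling with Local and Global Consistency (SSLGC). Their main result [7, Theorem 7] bounds its regret in terms of the cut size, and also bounds its number of queries.

The proof in [7] rests on a deviation estimate, Lemma 6, which is stated there without proof. That estimate follows the analysis of the Bound on Bias Query (BBQ) algorithm [5] [10], the simplest earlier argument known to us. It is natural to ask how much of this analysis is needed. We show that most of it can be removed.

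The theorem cannot be proved exactly as printed. It places no condition on the regularization parameter $\mu$ or on the bound $B$ for the squared norms of the examples, and in that generality it is false. Its derivation tacitly takes $\mu=B=1$ [7, Eqs. (20) and (26)]. We prove bounds valid for all $\mu$ and $B$, and recover the printed ones on a range that includes this case.

This paper makes three contributions: (1) a deterministic proof of the theorem, for the algorithm and the label model of [7]; (2) a short proof of the same bounds for noisy labels and kernels of any rank, when every queried label is used; and (3) counterexamples that explain the conditions in these results. No lemma of [7] is used.

We discuss earlier work in Section 2 and state the problem in Section 3. Sections 4 and 5 contain the two proofs, which can be read independently. Section 6 gives the counterexamples, and Section 7 concludes.

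### 1.1 Notation

Vectors and matrices are written in bold lower case and bold upper case. The Euclidean norm is $\|\cdot\|$, the pseudo inverse of $\mathbf L$ is $\mathbf L^\dagger$, and $\mathbb I[\cdot]$ is an indicator. We fix $\mathrm{sign}(0)$ to be either $+1$ or $-1$.

## 2. RELATED WORK

We review the two lines of work from which our tools come.

### 2.1 Online Ridge Regression

Zhdanov and Kalnishkan [13] give an exact identity for the loss of online ridge regression, which is implicit in Azoury and Warmuth [3]. Our count of queried mistakes in Section 4 is a direct derivation of its noise-free case. The outcome resembles the cut-size bound for the graph perceptron [8]. The determinant inequality in Lemma 4 is classical [3] [4].

The exponential moment in Lemma 3 is the one underlying self-normalized bounds [1], although we need it only at one fixed vector. Vakili et al. [12] prove a comparable fixed-design confidence bound by treating bias and noise separately.

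### 2.2 Selective Sampling

The query rule of SSLGC is that of BBQ, which was introduced by Cesa-Bianchi, Gentile and Orabona [5] and refined in [10]. These two papers are the closest to ours. Their analysis splits the error of the estimated margin into a bias and a fluctuation, and bounds each separately. It then sums each over the queried and the unqueried rounds, which gives four sums.

In Section 5 we keep their observation that the queries do not depend on the labels, their treatment of small margins, their summation devices and their count of queries. We dispense with the split. Other query rules and more general models are studied in [2] [6] [11].

## 3. SELECTIVE SAMPLING ON GRAPHS

In this section, we recall the setting, the algorithm and the bounds of [7].

### 3.1 Problem Definition

Let $\mathbf L$ be the Laplacian of a connected undirected graph with edge weights $S_{ij}$ and $T=n$ nodes. The nodes are presented in an arbitrary fixed order. Factor the graph kernel as $\mathbf L^\dagger=\mathbf M^\top\mathbf M$, where $\mathbf M=[\mathbf m_1,\dots,\mathbf m_T]\in\mathbb R^{d\times T}$. Let $B$ be any number with $\|\mathbf m_t\|^2\le B$ for all $t$.

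In a *low-rank approximation*, $\mathbf M^\top\mathbf M$ retains only the $d$ largest eigenvalues of $\mathbf L^\dagger$. The factorization is exact unless we say otherwise.

For $\boldsymbol\alpha\in\mathbb R^T$, put $\mathbf f=\mathbf L^\dagger\boldsymbol\alpha$ and $\mathbf u=\mathbf M\boldsymbol\alpha$. The cut size is normalized as in [7], by $2\Phi(\mathbf f)=\mathbf f^\top\mathbf L\mathbf f$. Thus

$$\|\mathbf u\|^2=\boldsymbol\alpha^\top\mathbf L^\dagger\boldsymbol\alpha=\mathbf f^\top\mathbf L\mathbf f=2\Phi(\mathbf f),\tag{1}$$

and $\|\mathbf u\|^2\le2\Phi(\mathbf f)$ for a low-rank approximation.

The labels $Y_t\in\{\pm1\}$ are independent, with means $\Delta_t=\mathbf u^\top\mathbf m_t\in[-1,1]$. The regret of predictions $\hat y_t$ is their excess over the Bayes error:

$$R_T=\sum_{t=1}^T\Big(\Pr(\hat y_t\ne Y_t)-\frac{1-|\Delta_t|}{2}\Big).$$

This is the regret of [7], except that a zero margin must also commit to a sign and is charged when wrong. We write $N_T$ for the number of queries and $T_\epsilon=|\{t:|\Delta_t|<\epsilon\}|$.

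### 3.2 Algorithm

**Algorithm 1** SSLGC [7]

> **Input:** $\mu>0$ and $\kappa\in[0,1]$. Set $\mathbf A_0=\mu\mathbf I$ and $\mathbf b_0=\mathbf 0$.
>
> **For** $t=1,\dots,T$:
> 1. Compute $\hat\Delta_t=\mathbf m_t^\top\mathbf A_{t-1}^{-1}\mathbf b_{t-1}$ and predict $\hat y_t=\mathrm{sign}(\hat\Delta_t)$.
> 2. Query $Y_t$ if $r_t=\mathbf m_t^\top(\mathbf A_{t-1}+\mathbf m_t\mathbf m_t^\top)^{-1}\mathbf m_t$ exceeds $t^{-\kappa}$.
> 3. If $Y_t$ was queried and $\hat y_t\ne Y_t$, set $\mathbf A_t=\mathbf A_{t-1}+\mathbf m_t\mathbf m_t^\top$ and $\mathbf b_t=\mathbf b_{t-1}+Y_t\mathbf m_t$. Otherwise leave both unchanged.

In [7], $r_t$ is written in terms of $\mathbf A_t$ before the update has been decided. We read this matrix as including the current node, as in BBQ.

Let $s_t=\mathbf m_t^\top\mathbf A_{t-1}^{-1}\mathbf m_t$. The Sherman–Morrison formula and $\mathbf A_{t-1}\succeq\mu\mathbf I$ give

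$$r_t=\frac{s_t}{1+s_t},\qquad s_t\le\frac B\mu.\tag{2}$$

### 3.3 The Published Bounds

We abbreviate

$$c_\epsilon=\frac{4(2B\Phi(\mathbf f)+\epsilon)}{\epsilon^2},\qquad \Lambda(\beta)=d\ln\Big(1+\frac{\beta N_T}{\mu d}\Big).$$

Theorem 7 of [7] assumes $\mathbf f\in\{\pm1\}^T$ and asserts that, for every $0<\epsilon<1$,

$$R_T\le\epsilon T_\epsilon+\Big\lceil\frac1\kappa\Big\rceil!\,\Big(2\Big(\frac8{\epsilon^2}\Big)^{1/\kappa}+e\,c_\epsilon^{1/\kappa}\Big)+\Big(\frac{16}{e\epsilon^2}+c_\epsilon\Big)\Lambda(1),\tag{3}$$

$$N_T\le T^\kappa\Lambda(1).\tag{4}$$

It also assumes a bound on $\|\boldsymbol\alpha\|$, which we do not need. When $\kappa=0$, the bound (3) is vacuous, and (4) holds because $r_t<1$ prevents any query. We therefore take $0<\kappa\le1$.

## 4. THEORETICAL ANALYSIS

The starting point is that $\mathbf M^\top\mathbf u=\mathbf L^\dagger\boldsymbol\alpha=\mathbf f$. The hypothesis $\mathbf f\in\{\pm1\}^T$ therefore forces $Y_t=\Delta_t=f_t$. The run is deterministic, and $R_T$ is its number of mistakes.

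**Theorem 1** *Let $\mathbf f\in\{\pm1\}^T$. For every $\mu>0$ and every ordering of the nodes, Algorithm 1 satisfies*

$$R_T\le\big(1+2\mu\Phi(\mathbf f)\big)^{1/\kappa}+2(\mu+B)\Phi(\mathbf f),\qquad N_T\le T^\kappa\Lambda(B).$$

*Proof.* Since $Y_i=\mathbf m_i^\top\mathbf u$ for all $i$, we have $\mathbf b_{t-1}=(\mathbf A_{t-1}-\mu\mathbf I)\mathbf u$. Hence

$$\delta_t:=Y_t-\hat\Delta_t=\mu\,\mathbf u^\top\mathbf A_{t-1}^{-1}\mathbf m_t,$$

and a mistake implies $\delta_t^2\ge1$. Consider the potential $P_t=\mu^2\mathbf u^\top\mathbf A_t^{-1}\mathbf u\ge0$. By (1), it starts at $P_0=2\mu\Phi(\mathbf f)$.

The potential changes only at queried mistakes. At each of them, the Sherman–Morrison formula gives

$$P_{t-1}-P_t=\frac{\delta_t^2}{1+s_t}\ge\frac{\mu}{\mu+B}.$$

So there are at most $2(\mu+B)\Phi(\mathbf f)$ queried mistakes.

At an unqueried mistake, the Cauchy–Schwarz inequality gives $1\le\delta_t^2\le P_{t-1}s_t\le P_0s_t$. Therefore

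$$t^\kappa\le\frac1{r_t}=1+\frac1{s_t}\le1+P_0.$$

So all unqueried mistakes occur in the first $(1+P_0)^{1/\kappa}$ rounds. This proves the regret bound.

The first round is never queried, so $N_T\le T-1=\operatorname{rank}\mathbf L^\dagger\le d$. From $\ln(1+x)\ge x/(1+x)$ we get, for every $\beta>0$,

$$N_T\le(1+\mu/\beta)\,\Lambda(\beta).\tag{5}$$

If $N_T=0$, the label bound is trivial. Otherwise some round has $T^\kappa>1/r_t\ge1+\mu/B$, and we take $\beta=B$. □

The published theorem follows by comparing constants.

**Corollary 2** *(Theorem 7 of [7]) Let $\mathbf f\in\{\pm1\}^T$. Algorithm 1 satisfies (3) if $\mu\le2B$. It satisfies (4) if $B\le1$ or $T^\kappa\ge1+\mu$.*

*Proof.* If $\mu\le2B$, then both $1+2\mu\Phi(\mathbf f)$ and $2(\mu+B)\Phi(\mathbf f)$ are at most $c_\epsilon$. As $c_\epsilon\ge1$, we get $R_T\le2c_\epsilon^{1/\kappa}$, which is smaller than a single term of (3). For (4), use $\Lambda(B)\le\Lambda(1)$ in the first case, and (5) with $\beta=1$ in the second. □

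Since $B$ is only an upper bound, (3) holds for every $\mu$ once $B$ is taken to be at least $\mu/2$. If each cut edge is counted once, so that $\mathbf f^\top\mathbf L\mathbf f=4\Phi(\mathbf f)$, the comparisons here and in Corollary 6 hold for $\mu\le B$.

## 5. NOISY LABELS AND LOW-RANK APPROXIMATION

The term $\epsilon T_\epsilon$ in (3) matters only for noisy labels, and (4) is most useful when $d\ll T$. In this section, we prove both bounds in that wider setting. The vector $\mathbf f$ may be real-valued and $\mathbf M$ may be a low-rank approximation.

### 5.1 Algorithm

Algorithm 1 can violate both bounds in this setting, as Section 6.2 shows. We therefore delete the condition $\hat y_t\ne Y_t$ from step 3, so that every query causes an update. We call the result **Algorithm 2**. It is BBQ [5] run on the vectors $\mathbf m_t$ with regularization $\mu$.

The matrices $\mathbf A_t$ and the set $Q$ of queried rounds now do not depend on the labels, so they are not random.

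### 5.2 Theoretical Analysis

Let $K=\max\{1,\mu\|\mathbf u\|^2\}$. We use Hoeffding's lemma [9]: if $Y\in[-1,1]$ has mean $\Delta$, then $\mathbb E\,e^{-aY}\le e^{a^2/2-a\Delta}$ for every real $a$.

Two lemmas precede the theorem. The first bounds the probability of a wrong sign directly.

**Lemma 3** *For Algorithm 2 and every round with $\Delta_t\ne0$,*

$$\Pr(\Delta_t\hat\Delta_t\le0)\le\exp\Big(1-\frac{\Delta_t^2}{2Kr_t}\Big).$$

*Proof.* Write $\mathbf A=\mathbf A_{t-1}$, $\mathbf b=\mathbf b_{t-1}$ and $\mathbf z=\frac{\Delta_t}{Ks_t}\mathbf A^{-1}\mathbf m_t$. The event in question is $\mathbf z^\top\mathbf b\le0$, and $\mathbf z^\top\mathbf b=\sum_{i\in Q,\,i<t}(\mathbf z^\top\mathbf m_i)Y_i$ is a sum of independent terms. By Markov's inequality and Hoeffding's lemma,

$$\Pr(\mathbf z^\top\mathbf b\le0)\le\mathbb E\,e^{-\mathbf z^\top\mathbf b}\le\exp\Big(\tfrac12\mathbf z^\top(\mathbf A-\mu\mathbf I)\mathbf z-\mathbf z^\top(\mathbf A-\mu\mathbf I)\mathbf u\Big).$$

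We have $\mu\mathbf z^\top\mathbf u\le\frac12+\frac12(\mu\mathbf z^\top\mathbf u)^2\le\frac12+\frac K2\mu\|\mathbf z\|^2$. Since $K\ge1$ and $\mathbf A\succeq\mu\mathbf I$, the exponent is at most

$$\frac12+\frac K2\mathbf z^\top\mathbf A\mathbf z-\mathbf z^\top\mathbf A\mathbf u=\frac12-\frac{\Delta_t^2}{2Ks_t}.$$

Finally, $1/s_t=1/r_t-1$ and $\Delta_t^2\le K$. □

The second lemma is standard [3] [4], and we include its proof for completeness.

**Lemma 4** *For Algorithm 2, $\sum_{t\in Q}r_t\le\Lambda(B)$.*

*Proof.* For $t\in Q$, we have $r_t\le\ln(1+s_t)=\ln(\det\mathbf A_t/\det\mathbf A_{t-1})$. These terms add up to $\ln\det(\mathbf A_T/\mu)$. The $d$ eigenvalues of $\mathbf A_T/\mu$ have average at most $1+BN_T/(\mu d)$, so the AM–GM inequality finishes the proof. □

**Theorem 5** *For every $\mu>0$, every ordering of the nodes and every $0<\epsilon<1$, Algorithm 2 satisfies*

$$R_T\le\epsilon T_\epsilon+e\,\Gamma\Big(1+\frac1\kappa\Big)\Big(\frac{2K}{\epsilon^2}\Big)^{1/\kappa}+\frac{2K}{\epsilon}\Lambda(B),\qquad N_T\le T^\kappa\Lambda(B).$$

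*Proof.* Since $Y_t$ is independent of $\hat y_t$, the regret of round $t$ is

$$|\Delta_t|\Pr(\Delta_t\hat y_t<0)\le|\Delta_t|\Pr(\Delta_t\hat\Delta_t\le0).$$

The rounds with $|\Delta_t|<\epsilon$ contribute at most $\epsilon T_\epsilon$. We apply Lemma 3 to the others.

A queried round contributes at most $2Kr_t/\epsilon$, because $e^{1-x}\le1/x$ for $x>0$. By Lemma 4, these contributions add up to at most $2K\Lambda(B)/\epsilon$. The unqueried rounds have $1/r_t\ge t^\kappa$, so together they contribute at most

$$\int_0^\infty\exp\Big(1-\frac{\epsilon^2x^\kappa}{2K}\Big)\,dx=e\,\Gamma\Big(1+\frac1\kappa\Big)\Big(\frac{2K}{\epsilon^2}\Big)^{1/\kappa}.$$

Every $t\in Q$ has $T^\kappa r_t>1$, so Lemma 4 also gives the label bound. □

**Corollary 6** *If $\mu\le2B$ and $B\le1$, then Algorithm 2 satisfies (3) and (4), for noisy labels and any rank $d$.*

*Proof.* We have $\Lambda(B)\le\Lambda(1)$ and $\Gamma(1+1/\kappa)\le\lceil1/\kappa\rceil!$. Since $\|\mathbf u\|^2\le2\Phi(\mathbf f)$,

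$$\frac{2K}\epsilon\le\frac{2K}{\epsilon^2}\le\max\Big\{\frac2{\epsilon^2},\,c_\epsilon\Big\}.$$

It remains to note that $e\,2^{1/\kappa}\le2\cdot8^{1/\kappa}$ and $2\le16/e$. □

The proof never computes the bias of $\hat\Delta_t$ or divides the margin between two sources of error, and it has two sums in place of four. It also improves the coefficient of the logarithm in (3) from order $1/\epsilon^2$ to order $1/\epsilon$.

## 6. COUNTEREXAMPLES

In this section, we show that the conditions above cannot simply be dropped. We do not claim that the constant in $\mu\le2B$ is the best possible. The examples remain valid if zero margins are not charged as errors.

### 6.1 The Normalization

Both examples use Algorithm 1, the exact kernel and $\mathbf f\in\{\pm1\}^T$.

**The label bound (4) can fail for large $B$.** Take a single edge of weight $1/c$, with $\mathbf f=(1,-1)^\top$, $\kappa=1$ and $\mu=c/8$. Then $d=1$ and $m_t=\pm\sqrt c/2$, so $r_2=2/3$ and $N_T=1$. The right side of (4) is $2\ln(1+8/c)$, which tends to $0$ as $c\to\infty$.

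**The regret bound (3) can fail for large $\mu/B$.** Take a path on $n$ nodes, with $n$ large and even. Give its first, middle and last edges weight $2$, and all other edges weight $n^2$. The indices $i,j,k$ below are positions on the path.

Let $\mathbf g$ be $+1$ on the first half and $-1$ on the second. Obtain $\mathbf f$ from $\mathbf g$ by changing the signs at both endpoints. Then $\mathbf f=\mathbf L^\dagger\boldsymbol\alpha$ for $\boldsymbol\alpha=\mathbf L\mathbf f$, and $\Phi(\mathbf f)=12$. The kernel of a path is $\sum_{k<n}\mathbf h_k\mathbf h_k^\top/S_{k,k+1}$, where $(\mathbf h_k)_i=\mathbb I[i\le k]-k/n$. Hence

$$L^\dagger_{ij}=\tfrac18g_ig_j+\tfrac12\mathbb I\big[i=j\in\{1,n\}\big]+O(1/n).$$

Take $B=\kappa=1$ and $\mu=n/4$. An inner node has $r_t\le(1/2+o(1))/n$ and is never queried. Present the endpoint with label $\mathrm{sign}(0)$ in round $1$, where it is not queried. Present the other endpoint $j$ in round $n/2$. There $r_t=(5/2+o(1))/n>1/t$, so it is queried, and its misprediction causes an update.

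Every later node $i$ receives the prediction $\mathrm{sign}(f_jL^\dagger_{ij})=-f_i$. Thus $R_T\ge n/2$. The right side of (3) at $\epsilon=1/2$ stays bounded, since $T_\epsilon=0$ and $\Lambda(1)\le1/\mu$.

### 6.2 The Update Rule

Both examples use Algorithm 1 with $\mu=B=d=1$ and $n$ large and even.

Any nonzero $\mathbf x\in[-1,1]^n$ with zero sum arises from a rank-one approximation. To see this, take the weights $S_{ij}=c(2+x_ix_j)$, for which

$$\mathbf L=c\,(2n\mathbf I-2\,\mathbf 1\mathbf 1^\top-\mathbf x\mathbf x^\top).$$

The smallest positive eigenvalue is simple, with eigenvector $\mathbf x$. Choose $c$ to make it equal to $1/\|\mathbf x\|^2$. Then $m_t=x_t$, and $\boldsymbol\alpha=\mathbf x/\|\mathbf x\|^2$ gives $\mathbf f=\mathbf x$, $u=1$ and $2\Phi(\mathbf f)=1$.

**The label bound (4) can fail at low rank.** Take $\mathbf x\in\{\pm1\}^n$ with zero sum. After one update, all predictions are correct and no further update occurs. Hence $A_t\le2$ and $r_t\ge1/3$ throughout, so $N_T\ge T-3^{1/\kappa}$. For $0<\kappa<1$ and large $T$, this exceeds $T^\kappa\ln(1+T)$.

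**The regret bound (3) can fail under noise.** Take $\kappa=1$, $x_1=\mathrm{sign}(0)$ and $x_3=-x_1$. Let the other entries be $\pm2/3$ in equal numbers. The first query is in round $3$, and it gives $A_3=2$ and $b_3=1$. After $k$ further updates, $r_t=1/(k+11/2)$. Thus rounds $4$ and $5$ are not queried, and every round $t\ge6$ is queried, because $k\le t-6$.

For $t\ge6$, the variables $Z_t=Y_t\,\mathrm{sign}(x_t)$ are independent and equal $-1$ with probability $1/6$. An update occurs exactly when $Z_t\ne\mathrm{sign}(b_{t-1})$, and it adds $2Z_t/3$ to $b_{t-1}$. So $b_t$ stays in $\{1,1/3,-1/3\}$.

For $t\ge8$, the event $Z_{t-2}=Z_{t-1}=-1$ forces $b_{t-1}<0$. Each such round therefore has regret at least $\frac23\cdot\frac1{36}$, and $R_T\ge(T-7)/54$. The right side of (3) at $\epsilon=1/2$ is $O(\ln T)$.

## 7. CONCLUSIONS

We gave a short proof of the main theorem of [7], with its missing normalization made explicit. Under the stated hypotheses, each queried mistake lowers a potential, and the same potential confines unqueried mistakes to the early rounds. With noisy labels or a low-rank kernel, updating only on mistakes can destroy the guarantees. Updating on every query restores them, and the proof then needs only one exponential moment and the standard determinant inequality.
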